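# Stationary Urn Schemes and Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary sequence with countably many values is shown to be exchangeable whenever its predictions ignore the order of the data. The same is true on a standard Borel space under an absolute continuity condition which is also necessary, and for species sampling rules with no further condition. For species sampling rules that may use the order in which species first appeared, stationarity implies exchangeability under either of two nondegeneracy assumptions. If instead the possible samples are exactly those with all counts at most $L$, where $2\le L<\infty$, then stationarity forces $L=2$, and the sample is a random matching weighted by its number of crossings.

## 1 Introduction

The urn scheme of Blackwell and MacQueen [2] defines a sequence by its prediction rule, and exchangeability of that sequence is a conclusion of their theorem. Pitman [12] extended the scheme to every rule which depends on the counts of the species, listed in order of appearance. He remarked that the extension has to assume exchangeability, and he gave a criterion for it: the prediction probabilities must be ratios of values of one symmetric function. See also [10].

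Fortini, Ladelli and Regazzini [4] found the corresponding criterion for arbitrary prediction rules. It has two parts. First, predictions must not depend on the order of the data. This holds by inspection for most urn schemes, including many that are not exchangeable. Second, given the data, the next two observations must be exchangeable. The second part is a local form of the very property to be explained.

The main point of this paper is that the second part can usually be replaced by stationarity. So two qualitative judgements, that the origin of time is irrelevant and that the order of the data is irrelevant to prediction, already imply that the observations are a sample from a random distribution.

There are several earlier theorems in which an invariance in time implies a permutation symmetry. Ryll-Nardzewski [14] assumed that all subsequences have the same law. Kallenberg [9] assumed stationarity and that the predictive distributions form a martingale. Freedman [6] treated stationary sequences in which strings with the same first state and transition counts are equally likely. Closest to the present work is the theorem of Pitman and Yakubovich [13]. It states that a stationary random partition is exchangeable if partitions with the same block sizes in order of appearance are equally likely. Gnedin [7] studies finite versions of that hypothesis. Here no martingale property is assumed, and rearrangements of a sample are not assumed to be equally likely. They need only lead to the same prediction.

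Section 2 treats sequences in a standard Borel space. An absolute continuity condition is needed there, which is automatic on a countable space. Under that condition it is enough that predictions be asymptotically invariant under cyclic rotation of the data. Section 3 treats the rules of [12]. It shows that stationarity is equivalent to exchangeability for symmetric rules, and for strictly positive rules which respond to a repeated observation. It also gives necessary and sufficient conditions for a general rule. Section 4 describes the stationary rules with bounded counts for which every sample within the bound is possible. These include the counterexamples which show that some assumption is needed.

## 2 Predictions That Ignore Order

### 2.1 Preliminaries

Let $(X_n)$ be a sequence with values in a standard Borel space $(S,\mathcal S)$. A *prediction rule* for $(X_n)$ consists of the law of $X_1$ and kernels $F_n$ such that

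$$\mathbb P(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=F_n(X_1,\ldots,X_n;\,\cdot\,).$$

Call the rule *symmetric* if each $F_n$ is a symmetric function of its $n$ arguments. Every exchangeable sequence has a symmetric rule.

A stationary sequence will always be extended to the index set $\mathbb Z$, and realized as the coordinate process on $\Omega=S^{\mathbb Z}$. Let $T$ be the shift, so $X_n\circ T=X_{n+1}$, and let $\mathcal I$ be the invariant $\sigma$-field. Two standard consequences of the ergodic theorem will be used. Up to null sets, $\mathcal I$ is contained in both $\sigma(X_n,n<t)$ and $\sigma(X_n,n>t)$ for every $t$. And the translates of an event $E$ occur, in either direction of time, with limiting frequency $\mathbb P(E\mid\mathcal I)$, which is a.s. positive on $E$. Put

$$F=\mathbb P(X_0\in\cdot\mid\mathcal I),\qquad F^-=\mathbb P(X_0\in\cdot\mid X_n,n<0),\qquad F^+=\mathbb P(X_0\in\cdot\mid X_n,n>0).$$

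So $F$ is the limiting empirical distribution. Observe that

$$F^-\circ T=F^-\ \text{a.s.}\quad\Longrightarrow\quad (X_n)\text{ is exchangeable}.\tag{1}$$

Indeed, $F^-$ is then $\mathcal I$-measurable and hence equal to $F$. So given $\mathcal I$ the $X_n$ are i.i.d.$(F)$.

**Definition 1** Call a stationary sequence *nonsingular* if both $F^-$ and $F^+$ are a.s. absolutely continuous with respect to $F$.

**Proposition 2** *A stationary sequence is nonsingular in each of the following cases:*

(i) *it is exchangeable;*

(ii) *$F$ is a.s. discrete, as is always so if $S$ is countable;*

(iii) *the mutual information $I(X_{n+1};X_1,\ldots,X_n)$ is bounded in $n$.*

**Proof.** In case (i), $F^\pm=F$ by de Finetti's theorem. In case (ii), $X_0$ lies a.s. in the set of atoms of $F$. This set is $\mathcal I$-measurable, so it carries $F^\pm$.

For (iii), let $d_n$ be the relative entropy of the law of $(X_1,\ldots,X_n)$ with respect to the product of its marginals. By the chain rule and stationarity, every $d_n$ is finite and

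$$I(X_{n+1};X_1,\ldots,X_n)=d_{n+1}-d_n=I(X_1;X_2,\ldots,X_{n+1}).$$

So $X_0$ has finite mutual information with the past, and with the future. Each of these $\sigma$-fields contains $\mathcal I$. By the chain rule again, the relative entropy of $F^\pm$ with respect to $F$ has finite mean. $\Box$

### 2.2 A characterization of exchangeability

Call a function $g$ on $S^n$ *cyclic* if $g(x_1,\ldots,x_n)=g(x_2,\ldots,x_n,x_1)$.

**Theorem 3** *For a stationary sequence in a standard Borel space, the following are equivalent:*

(i) *$(X_n)$ is exchangeable;*

(ii) *$(X_n)$ is nonsingular and has a symmetric prediction rule;*

(iii) *$(X_n)$ is nonsingular, and for each $B\in\mathcal S$ there are measurable cyclic functions $g_n:S^n\to[0,1]$ such that*

$$F_n(X_1,\ldots,X_n;B)-g_n(X_1,\ldots,X_n)\to0\quad\text{in probability}.$$

*In particular, a sequence in a countable space is exchangeable iff it is stationary and has a symmetric prediction rule.*

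So for a stationary sequence on a countable alphabet which is not exchangeable, no predictor based on the counts can be asymptotically correct.

The idea is easiest to see for a symmetric rule on a countable space. By martingale convergence,

$$F_n(X_{-n},\ldots,X_{-1})\to F^-\quad\text{and}\quad F_n(X_{-n+1},\ldots,X_0)\to F^-\circ T\quad\text{a.s.}$$

The two terms are equal whenever $X_{-n}=X_0$, and this happens infinitely often. So (1) applies. In a general space, exact repetition must be replaced by an overlap of the conditional laws at the two ends of the sample.

**Lemma 4** *Let $(X_n)$ be stationary and nonsingular. Suppose that $g_n:S^n\to[0,1]$ are measurable and cyclic, and that $g_n(X_{-n},\ldots,X_{-1})\to Y$ in probability. Then $Y\circ T=Y$ a.s.*

**Proof.** Let $M$ be the probability measure $\mathbb P(d\omega)F(\omega,dx)$ on $\Omega\times S$, and write $M(\cdot)$ for expectations with respect to $M$. The shift, acting on the first coordinate, preserves $M$. Let $f^\pm(\omega,x)$ be densities of $F^\pm$ with respect to $F$. They can be chosen jointly measurable in $x$ and the future (for $f^+$) or the past (for $f^-$). Put

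$$D_n(\omega,x)=\bigl|g_{n+1}(X_{-n},\ldots,X_{-1},x)-g_n(X_{-n},\ldots,X_{-1})\bigr|.$$

Since $g_{n+1}$ is cyclic,

$$D_n(\omega,X_{-n-1})=\bigl|g_{n+1}(X_{-n-1},\ldots,X_{-1})-g_n(X_{-n},\ldots,X_{-1})\bigr|,$$

which tends to $0$ in probability. Conditioning on $(X_t,t\ge-n)$ gives

$$M\bigl(D_n\cdot f^+\circ T^{-n-1}\bigr)\to0.\tag{2}$$

On the other hand, $D_n(\omega,X_0)$ tends in probability to $|Y\circ T-Y|$. This limit can be written as $D(\omega,X_0)$, where $0\le D\le1$ and $D$ depends on $\omega$ only through $(X_t,t<0)$. Conditioning on these variables gives

$$M\bigl(|D_n-D|\,f^-\bigr)\to0.\tag{3}$$

Put $\phi^\pm=\min(f^\pm,1)$. By (2) and (3),

$$M\bigl(D\,\phi^-\cdot\phi^+\circ T^{-n-1}\bigr)\to0.\tag{4}$$

For every $\phi\in L^1(M)$, the Cesàro averages of $\phi\circ T^{-n}$ converge in $L^1(M)$ to $M(\phi\mid\mathcal I\otimes\mathcal S)$. For bounded products $a(\omega)c(x)$ this is the ergodic theorem, because $F$ is $\mathcal I$-measurable. The general case follows by approximation. So (4) implies

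$$M(D\,\phi^-u)=0,\qquad\text{where } u=M(\phi^+\mid\mathcal I\otimes\mathcal S).$$

Since $\mathbb E(F^+\mid\mathcal I)=F$, the conditional mean of $f^+$ given $\mathcal I\otimes\mathcal S$ is $1$. Hence $u>0$ almost everywhere. It follows that $\mathbb E|Y\circ T-Y|=M(Df^-)=0$. $\Box$

**Proof of Theorem 3.** Proposition 2 shows that (i) implies (ii), and (ii) obviously implies (iii). Assume (iii). By stationarity and martingale convergence, $g_n(X_{-n},\ldots,X_{-1})\to F^-(B)$ in probability. Apply Lemma 4 for each $B$ in a countable generating algebra, and then use (1). $\Box$

**Example 5** *Nonsingularity cannot be omitted.* Let $X_n=U+n\gamma$ modulo $1$, for $U$ uniform and $\gamma$ irrational. This sequence is stationary and not exchangeable. But $X_n$ is the only member $x$ of $\{X_1,\ldots,X_n\}$ such that $x+\gamma$ is not in this set. So there is a symmetric prediction rule.

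### 2.3 Transition counts

The same argument weakens the hypothesis of Freedman's theorem [6] to a condition on predictions alone. Compare [5], where a condition on predictions of several steps appears in place of stationarity.

**Proposition 6** *Let $(X_n)$ be a stationary sequence in a countable space. Suppose that $F_n$ depends only on $X_1$ and on the numbers of transitions between each ordered pair of states in $X_1,\ldots,X_n$. Then $(X_n)$ is a mixture of homogeneous Markov chains.*

**Proof.** Let $Y_t$ be the conditional law of $X_{t+1}$ given $(X_r,r\le t)$. Suppose that $s<t$ and $X_s=X_t$. For infinitely many $m$, a copy of the string $X_s,\ldots,X_t$ starts at time $-m$. For all large such $m$, the strings indexed by $[-m,s]$ and $[-m+t-s,t]$ have the same first state and the same transition counts. So $Y_s=Y_t$ by martingale convergence. Thus $Y_t=Q(X_t,\cdot)$ for a random transition matrix $Q$ on the set of visited states. This matrix is unchanged by the shift, so given $\mathcal I$ the sequence is Markov with transition matrix $Q$. $\Box$

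## 3 Species Sampling Rules

Let $\tilde X_j$ be the $j$th distinct value, or *species*, in the sequence $(X_n)$. Let $\boldsymbol N_n=(N_{1n},\ldots,N_{kn})$ list the counts in $X_1,\ldots,X_n$ of the $k=K_n$ species seen so far, in order of appearance. Fix a diffuse distribution $\nu$. The rules introduced in [12] are those for which $X_1$ has law $\nu$ and

$$F_n=\sum_{j=1}^{k}p_j(\boldsymbol N_n)\,\delta(\tilde X_j)+p_{k+1}(\boldsymbol N_n)\,\nu,\tag{5}$$

where $\delta(x)$ is the unit mass at $x$, and the $p_j$ are nonnegative with sum $1$. Such a rule grows a random partition of the positive integers, whose blocks receive independent tags with law $\nu$. The rule is symmetric when

$$p_j(n_{\sigma(1)},\ldots,n_{\sigma(k)})=p_{\sigma(j)}(n_1,\ldots,n_k)$$

for all $j\le k$ and all permutations $\sigma$. In general it need not be symmetric. For instance, it may favor recently discovered species.

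It is convenient to describe partitions by words in an infinite alphabet. For a word $w$ of length $n$, let $P(w)$ be the probability that, for all $s,t\le n$, $X_s=X_t$ iff $w_s=w_t$. So $P$ is unchanged by renaming letters. Let $\boldsymbol N(w)$ be the list of counts in order of appearance. Write $w\approx w'$ if the two words have the same letters, with the same counts and the same order of first appearance. Note that $w\approx w'$ implies $uwv\approx uw'v$ for all words $u$ and $v$. The rule (5) gives

$$P(wv)P(w')=P(w'v)P(w)\qquad\text{if }w\approx w'.\tag{6}$$

Stationarity is equivalent to

$$P(w)=P(\bullet w)+\sum_{c}P(cw)\qquad\text{for all } w,\tag{7}$$

where $c$ ranges over the distinct letters of $w$, and $\bullet$ is a letter not in $w$.

**Definition 7** Let $(X_n)$ be governed by (5).

(i) The sequence is *regular* if $P(w)>0$ and $w\approx w'$ imply $P(w')>0$.

(ii) The sequence is *persistent* if a.s. every species that appears twice appears infinitely often.

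(iii) The rule is *responsive* if all its prediction probabilities are strictly positive, and there are pairs $(m,k)$, with $\min(m,k)$ arbitrarily large, such that

$$p_1(\boldsymbol r^+)\ne p_j(\boldsymbol r^+)\quad(2\le j\le k)\qquad\text{and}\qquad p_{k+1}(\boldsymbol r^+)\ne p_{k+1}(\boldsymbol r),\tag{8}$$

where $\boldsymbol r=(m,\ldots,m)$ and $\boldsymbol r^+=(m+1,m,\ldots,m)$ both have $k$ terms.

For example, a strictly positive rule is responsive if a more frequent species is always more likely, and a repeated observation always lowers the chance of a new species. The Blackwell-MacQueen rule has these properties, as does the two-parameter rule of [11] for $0\le\alpha<1$ and $\theta>-\alpha$.

**Theorem 8** *Let $(X_n)$ be governed by a rule of the form* (5).

(i) *If the rule is symmetric, then $(X_n)$ is exchangeable iff it is stationary.*

(ii) *If the rule is responsive, then $(X_n)$ is exchangeable iff it is stationary.*

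(iii) *For an arbitrary rule, $(X_n)$ is exchangeable iff it is stationary, regular and persistent.*

In each case, Proposition 11 of [12] then shows that $F_n$ converges a.s. in total variation to a random distribution, from which $(X_n)$ is a sample. Also, any characterization of a species sampling prior by a symmetric form of its prediction rule, such as that of Zabell [15], remains true with exchangeability weakened to stationarity.

Necessity of the conditions is clear. For persistence, note that a value seen twice in an exchangeable sequence is a.s. an atom of the directing measure. Regularity cannot be omitted from (iii), as shown by the sequence which alternates between two species. Example 13 shows that persistence cannot be omitted.

For the rest of this section, $(X_n)$ is stationary, governed by (5), and extended to $\mathbb Z$. Parts (i) and (iii) are proved first, since (iii) is used for (ii).

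### 3.1 Blocks of the two-sided sequence

The ties among the $X_t$ partition $\mathbb Z$ into blocks. Given this partition, the tags of the blocks are i.i.d.$(\nu)$, since this is so on every finite interval. The next lemma is an instance of the mass transport principle [1].

**Lemma 9** *Let $E$ be an event and let $D=\{t:T^t\omega\in E\}$. Almost surely, for every infinite block $C$, the set $C\cap D$ is either empty or unbounded in both directions.*

**Proof.** Let $e(s,t)$ indicate that $s$ lies in an infinite block $C$ and that $t$ is the least element of $C\cap D$. By stationarity,

$$\mathbb E\sum_se(s,0)=\mathbb E\sum_te(0,t)\le1.$$

The sum on the left is either $0$ or $\infty$, so it is a.s. $0$. The same argument applies to greatest elements. $\Box$

In particular, every infinite block is unbounded in both directions. So the sequence is persistent iff a.s. every finite block is a singleton.

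Suppose for the moment that this is so. Let $A$ be the set of tags of infinite blocks. For every $t$, this set is determined by $(X_s,s<t)$. Put

$$Z_t=X_t\ \text{ if }X_t\in A,\qquad Z_t=*\ \text{ otherwise},$$

where $*$ is an extra point. The sequence $(X_t)$ is obtained from $(Z_t)$ by replacing each $*$ with an independent variable with law $\nu$.

Let $H_t$ be the conditional law of $(Z_t,Z_{t+1},\ldots)$ given $(X_s,s<t)$. By the last remark, it is also the conditional law given $(Z_s,s<t)$. For $a\in A\cup\{*\}$, let $U_t(a)$ be the probability under $H_t$ that the first term is $a$. Applying (1) to $(Z_t)$ shows that

$$U_1(a)=U_0(a)\text{ for all }a\in A\text{ a.s.}\quad\Longrightarrow\quad(X_n)\text{ is exchangeable}.\tag{9}$$

### 3.2 Symmetric rules

**Proof of Theorem 8(i).** The first step is to prove persistence. The reason for it is that a symmetric rule cannot distinguish a finite block which is about to be completed from one which ended near the start of the sample.

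Fix $d\ge1$, and a set $J$ of $r+1$ integers with least element $-d$ and greatest element $0$. Let $E_t$ be the event that $J+t$ is a block. For $m>2d$, put $t=d-m-1$. Let $B_m$ be the event that $X_0=X_t$ and that this value occurs exactly $r$ times among $X_{-m},\ldots,X_{-1}$. Define

$$Y_m=\mathbb P(X_0=X_{-d}\mid X_{-m},\ldots,X_{-1}),\qquad Y'_m=\mathbb P(B_m\mid X_{-m},\ldots,X_{-1}).$$

On $B_m$, the $r$th most recent occurrence of $X_0$ before time $0$ exists, and its time is at most $t$. So $\mathbb EY'_m\to0$.

On $E_0\cap E_t$, the species $X_{-d}$ and $X_t$ each occur $r$ times among $X_{-m},\ldots,X_{-1}$. So $Y_m=Y'_m$ on this event, by symmetry. Also $Y_m$ converges to $Y=\mathbb P(X_0=X_{-d}\mid X_s,s<0)$. Hence $\mathbb E[Y;E_0\cap E_t]\to0$ as $t\to-\infty$. Averaging over $t$ gives

$$\mathbb E\bigl[Y\,\mathbb P(E_0\mid\mathcal I);E_0\bigr]=0.$$

Both factors are a.s. positive on $E_0$, so $\mathbb P(E_0)=0$. Since $J$ was arbitrary, the sequence is persistent.

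Now $Z_{-m}=Z_0$ for infinitely many $m$. For such $m$, the samples $(X_{-m},\ldots,X_{-1})$ and $(X_{-m+1},\ldots,X_0)$ give each $a\in A$ the same count. They also contain the same number of other species, each seen once. So the rule assigns each $a\in A$ the same probability after both samples. Every $a\in A$ equals $X_s$ for some $s<0$. Apply martingale convergence to the events $(X_0=X_s)$ and $(X_1=X_s)$ to obtain $U_0(a)=U_1(a)$, and use (9). $\Box$

### 3.3 Regular persistent sequences

**Proof of Theorem 8(iii).** It will be shown that $U_t$ is changed neither by an observation in $A$ nor by an observation of $*$.

*Step 1: every infinite block contains consecutive integers.* Let $G$ be the event that the block of $1$ is infinite but contains only finitely many pairs $\{t,t+1\}$ with $t\ge1$. This event does not depend on the arrangement of any initial segment of the sequence. So by (5), its conditional probability given the partition of $\{1,\ldots,n\}$ is a function $h(\boldsymbol N_n)$.

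Suppose $\mathbb P(G)>0$. Then $P(w)h(\boldsymbol N(w))>0$ for some word $w$ whose first letter is repeated. Move the second occurrence of that letter to position $2$. The resulting word $w'$ satisfies $w'\approx w$, so $P(w')>0$ by regularity. Hence $\mathbb P(G,X_1=X_2)>0$. This contradicts Lemma 9 for $D=\{t:X_t=X_{t+1}\}$. So $\mathbb P(G)=0$. By Lemma 9 again, every infinite block contains pairs $\{-m,-m+1\}$ with $m$ arbitrarily large.

*Step 2: observations in $A$.* If $X_{-m}=X_{-m+1}=X_0$, then

$$(X_{-m},\ldots,X_{-1})\approx(X_{-m+1},\ldots,X_0).$$

By (5), these two samples give the same conditional law for the whole sequence which follows them. Apply martingale convergence to a countable generating algebra of events, and use Step 1. The conclusion is that a.s.

$$H_{t+1}=H_t\qquad\text{if }Z_t\ne*.\tag{10}$$

*Step 3: observations of $*$.* Let $U'_t$ be the conditional law under $H_t$ of the second term, given that the first is $*$. Put $U'_t=U_t$ if $U_t(*)=0$. Then $U_{t+1}=U'_t$ if $Z_t=*$. Define a measure $\mu$ on $[0,1]^2$ by

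$$\int f\,d\mu=\mathbb E\Bigl[U_0(*)\sum_{a\in A}f\bigl(U_0(a),U'_0(a)\bigr)\Bigr],$$

and denote the coordinates by $x$ and $y$. By (9) and (10), it suffices to show that $x=y$ almost everywhere with respect to $\mu$.

For Borel $g$ with $0\le g(x)\le x$, the sequence $\sum_{a\in A}g(U_t(a))$ is bounded and stationary. Its increments have mean zero, so

$$\int g(x)\,d\mu=\int g(y)\,d\mu.\tag{11}$$

If $\int x\,d\mu=0$, then $x=y=0$ almost everywhere. So assume $\int x\,d\mu>0$.

For $i\ge1$ and $l\ge0$, (10) shows that $\int x^iy^l\,d\mu$ is the probability that $(Z_0,\ldots,Z_{i+l})$ has the form $a^i*a^l$ for some $a\in A$. In terms of $(X_t)$, this is the event that the pattern is $a^iba^l$, that the first species appears infinitely often afterwards, and that the second never appears again. So by (5),

$$\int x^iy^l\,d\mu=P(a^iba^l)\,h_{i+l}$$

for some constants $h_n$. In particular $P(a^ib)>0$. Since $a^ib\approx aba^{i-1}$, regularity allows the definition $\varphi_i=P(a^ib)/P(aba^{i-1})$. Now (6) gives

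$$\int x^iy^l\,d\mu=\varphi_i\int xy^{i-1}y^l\,d\mu\qquad(l\ge0).$$

A finite measure on $[0,1]$ is determined by its moments. Hence, for all nonnegative Borel $g$,

$$\int x^ig(y)\,d\mu=\varphi_i\int xy^{i-1}g(y)\,d\mu.\tag{12}$$

Take $i=2$ and $g=1_{\{0\}}$ to see that $\mu(x>0,y=0)=0$. So a.s., for all $t$ and all $a\in A$, $U_t(a)>0$ implies $U_{t+1}(a)>0$. But $U_t(a)>0$ whenever $Z_t=a$, and such times are unbounded below. Thus every $U_t(a)$ is positive, and $x,y>0$ almost everywhere.

By (11), $x$ and $y$ therefore have the same essential supremum $s>0$ with respect to $\mu$, or equivalently with respect to the finite measure $x\,d\mu$. Taking $g=1$ in (12) gives

$$\varphi_i^{1/(i-1)}=\left(\frac{\int x^{i-1}\,x\,d\mu}{\int y^{i-1}\,x\,d\mu}\right)^{1/(i-1)}\to\frac ss=1.$$

Taking $g(y)=y^{1-i}$ gives

$$\int(x/y)^{i-1}\,x\,d\mu=\varphi_i\int x\,d\mu.$$

Let $i\to\infty$ to conclude that $x\le y$ almost everywhere. Since $\int x\,d\mu=\int y\,d\mu<\infty$, it follows that $x=y$ almost everywhere. $\Box$

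Two special cases are worth recording. Part (ii) of the corollary is the theorem of Pitman and Yakubovich [13].

**Corollary 10** *A stationary sequence governed by* (5) *is exchangeable in each of these cases:*

(i) *it is regular, and $K_n/n\to0$ in probability;*

(ii) *$P(w)=P(w')$ whenever $w\approx w'$.*

**Proof.** In case (i), $\mathbb EK_n/n$ is at least the probability that $0$ is the least element of its block. So there are no finite blocks.

In case (ii), regularity is clear. For $2\le t\le n$, moving the letter in position $t$ to position $n$ shows that

$$\mathbb P(X_t=X_1,\ N_{1n}\le r)=\mathbb P(X_n=X_1,\ N_{1n}\le r).$$

The sum over $n$ of the right side is at most $r$, so both sides tend to $0$ as $n\to\infty$. Thus the first species, if repeated, appears infinitely often. Persistence follows by stationarity. $\Box$

### 3.4 Responsive rules

By (6), the ratio $P(w)/P(w')$ for $w\approx w'$ is unchanged by appending letters on the right. The proof of Theorem 8(ii) consists of showing the same on the left, and working out the consequences. The following algebraic lemma is stated so as to serve also in Section 4.

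For $2\le L\le\infty$, call a word *admissible* if no letter occurs in it more than $L$ times.

**Lemma 11** *Suppose that $P(w)>0$ exactly for the admissible words, and that*

$$\frac{P(cw)}{P(cw')}=\frac{P(w)}{P(w')}\qquad\text{whenever }w\approx w',\ c\text{ is a letter, and }cw\text{ is admissible}.\tag{13}$$

*Then there is a constant $q>0$ such that*

$$P(x\,ba\,v)=q\,P(x\,ab\,v)\tag{14}$$

*whenever these words are admissible, $a\ne b$, the letter $a$ occurs in $x$, and no $b$ follows the last $a$ in $x$. If $L\ge3$, then $q=1$.*

**Proof.** For an admissible word $u$ containing neither $a$ nor $b$, put

$$q(u)=\frac{P(au\,ba)}{P(au\,ab)}.$$

By (6) and (13), the ratio of the two probabilities in (14) is $q(u)$, where $u$ is the part of $x$ after the last $a$. By (6), $q(u)$ depends only on $\boldsymbol N(u)$.

Suppose that $c$ occurs in $u$ and that $uc$ is admissible. Then $u\,cba\approx u\,bac$ and $u\,cab\approx u\,abc$. Use (13) for the outer equalities below, and exchange the names $a$ and $b$ for the middle one:

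$$\frac{P(au\,cba)}{P(au\,bac)}=\frac{P(u\,cba)}{P(u\,bac)}=\frac{P(u\,cab)}{P(u\,abc)}=\frac{P(au\,cab)}{P(au\,abc)}.$$

This says that $q(uc)=q(u)$. So $q(u)$ depends only on the number of distinct letters in $u$.

Next let $u$ have no repeated letters, and let $c$ be a further letter. Since $cca\approx cac$, formula (6) gives

$$\frac{P(cca\,u\,ba)}{P(cca\,u\,ab)}=\frac{P(cac\,u\,ba)}{P(cac\,u\,ab)}.$$

By (13), the left side is $q(u)$ and the right side is $q(cu)$. So $q(u)$ is constant.

Finally, let $L\ge3$. Since $aab\approx aba$, formulae (14) and (6) give

$$q=\frac{P(aab\,ab)}{P(aab\,ba)}=\frac{P(aba\,ab)}{P(aba\,ba)}=\frac1q.\qquad\Box$$

Formula (14) covers every exchange of two adjacent distinct letters which are not both first occurrences. Any two words with $w\approx w'$ are connected by such exchanges: move all first occurrences to the front, keeping their order, and then sort the remaining letters. So $q=1$ implies the hypothesis of Corollary 10(ii).

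**Proof of Theorem 8(ii).** By Lemma 11 with $L=\infty$ and the last remark, it suffices to prove (13).

Fix $w\approx w'$ and a letter $c$. Choose a sufficiently large pair $(m,k)$ satisfying (8), and a word $v$ such that $wv$ contains $c$ and $\boldsymbol N(wv)=\boldsymbol r$. Name the letters of $wv$ as $1,\ldots,k$ in order of appearance, and let $0$ be another letter. For $x$ equal to $wv$ or $w'v$, put

$$g_j(x)=\frac{P(jx)}{P(x)},\qquad y_j(i)=\frac{P(jxi)}{P(jx)}\qquad(0\le j\le k,\ 1\le i\le k).$$

By (6), the vectors $y_j\in\mathbb R^k$ are the same for both choices of $x$. Applying (7) to $x$ and to $xi$ gives

$$\sum_{j=0}^kg_j(x)=1,\qquad\sum_{j=0}^kg_j(x)\,y_j=\bigl(p_1(\boldsymbol r),\ldots,p_k(\boldsymbol r)\bigr).\tag{15}$$

For $j\ge1$, the word $jx$ has counts $\boldsymbol r^+$, and its letters appear in the order $j,1,\ldots,j-1,j+1,\ldots,k$. So, with $e_1,\ldots,e_k$ the standard basis,

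$$y_{j+1}-y_j=\bigl(p_{j+1}(\boldsymbol r^+)-p_1(\boldsymbol r^+)\bigr)(e_j-e_{j+1})\qquad(1\le j<k).$$

By the first part of (8), the points $y_1,\ldots,y_k$ are affinely independent. They lie in the hyperplane where the coordinates sum to $1-p_{k+1}(\boldsymbol r^+)$. By the second part of (8), the vector on the right in (15) is not in this hyperplane. So neither is $y_0$.

Thus $y_0,\ldots,y_k$ are affinely independent, and (15) determines the coefficients $g_j(x)$. In particular $g_c(wv)=g_c(w'v)$. Removing $v$ by (6) yields (13). $\Box$

## 4 Random Matchings

The constant $q$ of Lemma 11 can differ from $1$ when $L=2$. Represent a word in which no letter occurs more than twice by joining the two positions of each repeated letter with an arc. Call the other positions *single*. Define

$$\operatorname{cr}(w)=\#\{\text{pairs of arcs that cross}\}+\#\{\text{pairs of an arc and a single position beneath it}\}.$$

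Weights of the form $q^{\operatorname{cr}(w)}$ are familiar from the combinatorics of $q$-Hermite polynomials [8], and from the $q$-Gaussian processes of Bożejko and Speicher [3]. The next theorem shows that stationarity forces them.

**Theorem 12** *Let $(X_n)$ be stationary and governed by* (5)*. Suppose that for some $2\le L<\infty$, the words with $P(w)>0$ are exactly those in which no letter occurs more than $L$ times. Then $L=2$, and*

$$P(w)=q^{\operatorname{cr}(w)}\,V(\boldsymbol N(w))\tag{16}$$

*for all such words, for some $0<q<1$ and some positive function $V$.*

**Proof.** First verify (13). Let $w\approx w'$ be admissible. Let $v$ be a word in the letters of $w$ which brings every count up to $L$. Then (7) reduces to $P(wv)=P(\bullet wv)$, and likewise for $w'$. With (6), this gives (13) for a letter not in $w$.

If $c$ occurs in $w$ fewer than $L$ times, let $v$ instead bring the count of $c$ to $L-1$ and all other counts to $L$. Then

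$$P(cwv)=P(wv)-P(\bullet wv),$$

and likewise for $w'$. Replacing $w$ by $w'$ multiplies both terms on the right by $P(w')/P(w)$. This gives (13) for $c$.

So Lemma 11 applies. If $q=1$, Corollary 10(ii) makes the sequence exchangeable, hence persistent. That is impossible, since $P(aa)>0$ and the counts are bounded. Hence $q\ne1$ and $L=2$.

In (14), the letter $a$ closes an arc. Moving it past $b$ increases $\operatorname{cr}$ by exactly one. This is so whether $b$ is single, opens an arc, or closes an arc which began before the arc of $a$. Therefore $q^{-\operatorname{cr}(w)}P(w)$ depends only on $\boldsymbol N(w)$, which is (16).

Finally, $\operatorname{cr}(aua)\ge\operatorname{cr}(aau)$. So $q>1$ would imply $\mathbb P(X_n=X_1)\ge\mathbb P(X_2=X_1)>0$ for every $n\ge2$. These events are disjoint up to null sets, so $q<1$. $\Box$

**Example 13** *Every $0<q<1$ occurs.* Fix $0<z\le1/4$. Define $R_m$ by the $q$-Hermite recursion

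$$R_0=R_1=1,\qquad R_{m+1}=R_m-z(1-q^m)R_{m-1}.$$

By induction, $R_{m+1}\ge R_m/2>0$. Suppose that exactly $m$ species have been seen just once so far. Let the next observation be new with probability $R_{m+1}/R_m$. For $1\le i\le m$, let it repeat the $i$th most recent of these $m$ species with probability

$$z(1-q)q^{i-1}R_{m-1}/R_m.$$

These probabilities sum to $1$, and they define a rule of the form (5). Repeating the $i$th most recent single species adds $i-1$ to $\operatorname{cr}$. So a word with $l$ arcs and $m$ single positions has probability

$$P(w)=q^{\operatorname{cr}(w)}\bigl(z(1-q)\bigr)^lR_m.$$

This is unchanged by reversing $w$. Hence

$$(X_2,\ldots,X_{n+1})\overset d=(X_n,\ldots,X_1)\overset d=(X_1,\ldots,X_n),$$

and the sequence is stationary. It is also regular. It is not exchangeable, because $P(aba)=q\,P(aab)$.

One case is not settled by these results. It remains open whether stationarity implies exchangeability for every rule (5) with strictly positive prediction probabilities. By Theorem 8, a counterexample would have to be asymmetric, violate (8) whenever $m$ and $k$ are both large, and with positive probability have a species which is repeated but appears only finitely often.
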